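\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\htl}{\widetilde{h}}
\newcommand{\rT}{\rho_{\mathrm{T}}}
\newcommand{\rR}{\rho_{\mathrm{R}}}
\newcommand{\alg}{\textsf{LOUD}}

\begin{document}

\title{LOUD: Trading Model Size for Antennas and Channel Knowledge in Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air federated learning (OTA-FL) relies on channel state information (CSI) to align the clients' signals, and local training has been proposed as a remedy when CSI is poor. We determine, up to logarithmic factors, how far this remedy goes for overparameterized models. Let $m$ clients hold $n$ samples each with isotropic features, and let the model have $d$ parameters. Let the server have $N$ antennas and channel estimates of any fixed positive quality, and let the clients' estimates have correlation $\rT$ with the channel. We show that analog OTA-FL with power control of bounded range has round complexity
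$\widetilde\Theta(1+\min\{m^2n/(dN),\,\rT^{-2}\})$.
Thus the overparameterization ratio $d/(mn)$ multiplies the number of antennas. The first term of the minimum is attained by an algorithm called \alg{} (\underline{lo}cal training with \underline{u}pdate-\underline{d}irected beamforming), in which most clients are received with zero-mean gains. The lower bound holds for every server algorithm, even with perfect receiver CSI, no noise and unlimited local steps.
\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning (FL) \cite{mcmahan}, $m$ clients train one model by repeatedly sending local updates to a server. Over-the-air FL (OTA-FL) \cite{amiri} lets them all use the same wireless channel at once, so that the server receives a weighted sum of the updates at a cost that does not grow with $m$. The weights are the fading coefficients. Equalizing them requires channel state information, either at the transmitters (CSIT) or at a multi-antenna receiver (CSIR), and neither is ever exact.

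Mao, Yang, Qiu, Liu and Yener \cite{charles} proposed to counter imperfect CSIT with local computation. They also pointed out that the joint effect of imperfect CSIT and CSIR had not been quantified. The analysis of their CHARLES algorithm charges each client the mean squared error (MSE) $\E|1-h/\hh|^2$ of its effective gain. This gives an error floor, which is infinite for Gaussian estimation errors. Later analyses also pass through the aggregation MSE.

By that measure, little can be done without CSIT. A linear combination of $B$ complex channel observations realizes real gains $(g_1,\dots,g_m)$ in a uniformly random subspace of dimension at most $2B$, so $\E\sum_i(1-g_i)^2\ge m-2B$. This suggests that a server with $N$ antennas needs about $m/N$ rounds to learn from $m$ clients with unrelated data.

In this paper, we show that the true number is smaller by the overparameterization ratio of the model, and by no more, up to logarithmic factors. Our contributions are as follows:
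\begin{itemize}
\item We propose \alg, which uses no CSIT and only imperfect CSIR. The server steers its antennas toward the few clients with the largest updates. The zero-mean gains of the other clients concentrate the training error on few clients, where the beam removes it. For a class of non-convex losses, \alg{} converges linearly in $\widetilde O(1+m^2n/(dN))$ rounds. When $d$ exceeds $m^2n$ by a polylogarithmic factor, one antenna suffices with no CSI at either end.

\item We prove a matching lower bound. Before $\widetilde\Omega(\min\{m^2n/(dN),\rT^{-2}\})$ rounds, no server algorithm reduces the training error by any constant fraction. This includes momentum, receiver memory and nonlinear processing.

\item Together, these results give the joint effect of CSIT quality, CSIR quality, antennas, local steps and model size on analog OTA-FL in one formula (Corollary~\ref{cor:main}).
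\end{itemize}

\begin{table*}[t]
\caption{Related work. The earlier results allow broader classes of losses than ours.}
\label{tab:related}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Method} & CSIT & CSIR & Guarantee & Matching lower bound\\\hline
CHARLES \cite{charles} & imperfect & not used & error floor & no\\\hline
Ma et al.\ \cite{ma} & imperfect & imperfect & floor set by time-averaged MSE & no\\\hline
Blind FL \cite{blind} & none & imperfect & aggregation error vanishes as $N\to\infty$ & no\\\hline
NCAirFL \cite{wen} & none & none & $O(1/\sqrt T)$ stationarity & no\\\hline
\textbf{This paper} & imperfect or none & imperfect & linear convergence & yes, up to logarithms\\\hline
\end{tabular}
\end{table*}

\section{Related Work}\label{sec:related}

The joint design of local steps and transmit power appears in \cite{acpc}, and \cite{charles} extends it to imperfect CSIT. Yao et al.\ \cite{yao} found a penalty of order $\rT^{-2}$ in their convergence bound. We do not claim this dependence as new for upper bounds. Transceivers that minimize the aggregation MSE under imperfect CSI are designed in \cite{chen} for one round and in \cite{ma} for a whole training run. Without CSI, non-coherent detection gives an $O(1/\sqrt T)$ rate \cite{wen}. Lower bounds for over-the-air optimization under additive noise are proved in \cite{jha}, whereas our lower bound comes from fading alone. Table~\ref{tab:related} compares the guarantees.

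The closest algorithm is the blind receiver of Amiri et al.\ \cite{blind} (see also \cite{elshazly}). It combines the antennas with an estimate of the sum of all clients' channels. \alg{} sums over only the clients with the largest updates. Ranking clients by update norm is used for scheduling in \cite{aware}. In \alg, however, every client transmits in every round, and the proof depends on it.

Several ideas in our proofs come from elsewhere. Ranade and Sahai \cite{ranade} showed that a scalar system with a random actuation gain $w$ is best contracted in $p$th moment by the factor $\min_\eta\E|1-\eta w|^p$. For $p<1$, this can be below one even if $\E w=0$, which is the scalar effect behind \alg. Controlling weakly coupled random systems by fractional moments goes back to Aizenman and Molchanov \cite{am}, and the role of rare fluctuations in globally coupled systems is known in physics \cite{takeuchi}. Our lower bound uses a rotation argument from query complexity \cite{simchowitz}, a splitting property in the spirit of Kashin \cite{kashin}, and a test martingale of the kind used in $H^1$--BMO duality \cite{garsia}.

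\section{System Model}\label{sec:model}

Throughout, $\ell=\ln m$ with $m\ge16$, and $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Federated Learning Model}

The clients minimize $F(x)=\sum_{i\in[m]}\alpha_iF_i(x)$ over $x\in\R^d$, with weights $\alpha_i>0$, starting from $x=0$. The features of client $i$ span an $n$-dimensional subspace with orthonormal basis $U_i\in\R^{d\times n}$. Its loss $F_i$ has a minimizer and depends on $x$ only through $U_i^\top x$. Generalized linear models and linearized networks have this form. Put
\[
U=[U_1,\dots,U_m],\qquad K=U^\top U .
\]
The model is \emph{overparameterized}, meaning that $K$ is invertible. The losses then have a common minimizer $x_*$, however heterogeneous the labels are. We define the residuals and the training error by
\[
r_i(x)=U_i^\top(x-x_*),\qquad \err(x)^2=\sum_{i}\|r_i(x)\|^2 .
\]
We call the data \emph{isotropic} if the $m$ subspaces are independent and uniformly distributed, as they are for standard Gaussian features.

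In round $t$, the server broadcasts $x_t$ without error. Client $i$ takes $\tau_t^i\ge1$ gradient steps of size $\eta$ on $F_i$, starting from $x_t$. Its \emph{update} $u_t^i$ is the resulting model minus $x_t$.

\subsection{Communication Model}

Each client has one antenna and sends $z_t^i\in\C^d$ with $\|z_t^i\|^2\le P$. The server receives
\[
Y_t=\sum_{i}z_t^i(h_t^i)^\top+W_t\in\C^{d\times N}.
\]
The channels $h_t^i\sim\mathcal{CN}(0,I_N)$ are independent over clients and rounds, and $W_t$ has independent $\mathcal{CN}(0,\sigma_c^2)$ entries. Before transmitting, client $i$ has an estimate $\hh_t^i$. After the transmission, the server has an estimate $\htl_t^i$. Dropping indices,
\[
\hh=\rT h+\sqrt{1-\rT^2}\,\Delta,\qquad \htl=\rR h+\sqrt{1-\rR^2}\,\Delta',
\]
where $\Delta,\Delta'$ are independent $\mathcal{CN}(0,I_N)$ errors. For $N=1$, this is the model of \cite{charles} with Gaussian errors and a normalized estimate. The value $\rT=0$ means no CSIT.

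An \emph{analog scheme of range $G\ge1$} is any scheme of the following form.
\begin{enumerate}
\item Each broadcast $x_t$, and the final output, is an arbitrary randomized function of everything the server has seen.
\item Client $i$ reports the scalar $\|u_t^i\|$ and sends $z_t^i=\psi_t^iu_t^i$ with $\psi_t^i\in\C$. Both $\tau_t^i$ and $\psi_t^i$ may depend on everything the server has seen so far, and on the current estimates $\hh_t^j$ of all clients.
\item In each round, there is a positive nondecreasing function $f_t$, with $f_t(y)/y$ nonincreasing, such that for all $u_t^i\neq0$,
\begin{equation}\label{eq:range}
f_t(\|u_t^i\|)/G\le\|z_t^i\|\le f_t(\|u_t^i\|).
\end{equation}
\end{enumerate}
The function $f_t$ covers common scaling, clipping of large updates and normalization. On top of it, \eqref{eq:range} allows any phase control, and any power control within a factor $G$ in amplitude, such as channel inversion limited to that range.

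\section{The LOUD Algorithm}\label{sec:alg}

\subsection{Update-Directed Beamforming}

\alg{} has one design parameter, $k\in[m]$. Put
\[
\delta=\frac1{128\,\ell},\qquad B=\Big\lceil\frac{k}{\delta\rR^2}\Big\rceil .
\]
The algorithm runs in epochs of $\lceil B/N\rceil$ rounds. During an epoch, the model $x$ is fixed and every client sends
\[
z^i=\beta u^i,\qquad \beta=\sqrt P/\max_j\|u^j\|.
\]
The server keeps $B$ of the received columns, in a matrix $Y\in\C^{d\times B}$. Let $h^i,\htl^i\in\C^B$ collect the corresponding channels and estimates. With $\mathcal H$ the set of $k$ clients with the largest $\|u^i\|$, the server sets
\begin{equation}\label{eq:update}
v=\frac1{\rR B}\sum_{i\in\mathcal H}\htl^i,\qquad x^+=x+\frac{\re(Y\bar v)}{\beta}.
\end{equation}
This is an analog scheme of range one. Client $i$ enters the new model with the gain $g_i=\re(v^\dagger h^i)$. This gain has mean one for $i\in\mathcal H$, and mean zero for all other clients.

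\subsection{Convergence under Imperfect CSI}

We make two assumptions.

\begin{assum}[Restricted Secant Condition]\label{a:rsi}
There are $0<\mu\le L$ such that, for all $x$ and $i$,
$\langle\nabla F_i(x),x-x_*\rangle\ge\mu\|r_i(x)\|^2$ and $\|\nabla F_i(x)\|\le L\|r_i(x)\|$.
We write $\kappa=L/\mu$ and use the step size $\eta=\mu/L^2$.
\end{assum}

\begin{assum}[Weak Coupling]\label{a:weak}
The coupling $\gamma=(\|K-I\|^2+mn\sigma_c^2/P)^{1/2}$ is at most $1/24$.
\end{assum}

Assumption~\ref{a:rsi} allows non-convex losses, such as the squared error of a neuron whose activation has slope between two positive constants. It implies $F(x)-F(x_*)\le\frac L2\sum_i\alpha_i\|r_i(x)\|^2$. For isotropic data and $P\ge d\sigma_c^2$, Lemma~\ref{lem:geo} gives $\gamma^2\le101\,mn/d$ with high probability.

\begin{theorem}[Convergence of \alg]\label{thm:upper}
Let Assumptions~\ref{a:rsi} and \ref{a:weak} hold, let each client take at least $C\kappa^2\ln\ell$ local steps, and let $\epsilon\in(0,1/2)$. In each case below, the output satisfies $\err(x)\le\epsilon\err(0)$ with probability at least $1-\epsilon$ after $T$ rounds.

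(i) \emph{Imperfect CSIR and no CSIT.} For \alg{} with $k=\min\{m,1+\lfloor C\gamma^2m\ell^4\rfloor\}$,
\[
T\le C\Big(1+\frac{(1+\gamma^2m)\,\ell^5}{\rR^2N}\Big)\,\ell^2\ln\frac m\epsilon .
\]

(ii) \emph{No CSI.} If $\gamma^2m\le c\,\ell^{-4}$, use \eqref{eq:update} with $B=1$ and the constant $v=\sqrt\delta$. Then $T\le C\ell^2\ln(m/\epsilon)$.

(iii) \emph{Imperfect CSIT and no CSIR.} With phase alignment to one antenna, $T\le C\rT^{-2}\ln(1/\epsilon)$.
\end{theorem}

\begin{proof}[Proof Sketch]
After local training, each update almost cancels its client's residual. An epoch therefore multiplies $r_i$ by $1-g_i$, up to a disturbance from the other clients. For $p<1$, a small zero-mean gain reduces $\E\|r_i\|^p$: most residuals shrink while a few grow. The large residuals disturb every client, by a total of order $\gamma\sqrt m\,\err(x)$. Suppressing the $k$ largest keeps $\err(x)$ of order at most $k^{-1/2}\sum_i\|r_i\|$, so the disturbance is harmless once $k\gg\gamma^2m$. The full proof is in Section~\ref{sec:proof}.
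\end{proof}

Part (iii) is routine, and we include it to complete the rate. In part (i), the number of epochs is only $O(\ell^2\ln(m/\epsilon))$. When $k$ is much smaller than $m$, most clients are therefore never in the beam, and yet their data are fitted. In part (ii), the expected model stays at $0$ forever, while the model itself converges with high probability. Local training makes this possible because it responds to the past: a client that was received with the wrong sign finds a larger residual, and sends a larger correction without ever learning its channel.

\section{A Matching Lower Bound}\label{sec:lower}

We next show that no server can do substantially better. We take $F_i(x)=\frac12\|r_i(x)\|^2$, so that $\mu=L=\eta=1$. Any number of local steps then solves the local problem exactly.

\begin{theorem}[Lower Bound for Every Server]\label{thm:lower}
Let the data be isotropic with $d\ge100\,mn\ell$, and let $x_*\sim\mathcal N(0,I_d)$ be independent of the subspaces. Let $\sigma_c=0$ and $\rR=1$. If an analog scheme of range $G$ runs for
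\begin{equation}\label{eq:T}
1\le T\le\frac{c}{\ell^{7}}\min\Big\{\frac{m^2n}{G^2dN},\ \frac1{\rT^2}\Big\}
\end{equation}
rounds, then its output $x$ satisfies
\[
\err(x)\ge(1-C\ell^{-1/2})\err(0)
\]
with probability $1-o(1)$ as $m\to\infty$, uniformly over the scheme and the other parameters.
\end{theorem}

\begin{proof}[Proof Sketch]
By rotation invariance, we may assume that the server only forms linear combinations of received vectors and independent random vectors. To make progress with few observations, it must find a model whose residuals are concentrated on few clients. A change along one client's subspace, however, disturbs all the others. We prove that no linear combination of the received vectors cancels this disturbance. Hence every broadcast leaves the residuals spread over about $m^2n/d$ clients or more, and their zero-mean gains average out. Section~\ref{sec:proof} gives the full proof.
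\end{proof}

The server can add noise to its own observations, so Theorem~\ref{thm:lower} also holds for all $\sigma_c$ and $\rR$. Combining the two theorems with Lemma~\ref{lem:geo}(a) gives our main conclusion.

\begin{corollary}[Round Complexity]\label{cor:main}
Fix $G,\kappa\ge1$, $\rR>0$ and $\epsilon\in(0,1/4)$. Let the data be isotropic, with $d\ge100\,mn\ell$ and $P\ge d\sigma_c^2$. Let $T^\star$ be the least number of rounds in which an analog scheme of range $G$ achieves $\err(x)\le\epsilon\err(0)$ with probability $2/3$, for all losses that satisfy Assumption~\ref{a:rsi} with $L/\mu\le\kappa$. As $m\to\infty$,
\[
T^\star=\widetilde\Theta\Big(1+\min\Big\{\underbrace{\frac{m}{N}\cdot\frac{mn}{d}}_{\text{receiver side}},\ \underbrace{\frac1{\rT^2}}_{\text{client side}}\Big\}\Big),
\]
where $\widetilde\Theta$ hides powers of $\ln m$.
\end{corollary}

Corollary~\ref{cor:main} has four consequences, each up to logarithmic factors:
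1) without CSIT, $m^2n/d$ antennas are necessary and sufficient for training in polylogarithmically many rounds;
2) CSIR of any fixed positive quality is as good as perfect CSIR;
3) using CSIT and CSIR together is no better than using the more useful of the two; and
4) $O(\kappa^2\ln\ln m)$ local steps already give the whole benefit of local computation.

\section{Conclusion}\label{sec:conclusion}

We have determined the round complexity of analog OTA-FL with imperfect CSI for overparameterized models on isotropic data. Local training does substitute for channel knowledge, and the overparameterization ratio measures by how much.

The results have definite limits. They concern training error, which need not decrease monotonically. We have not optimized constants or logarithms, and we report no experiments. The lower bound does not cover digital coding, clients that send combinations of past updates, or power control of unbounded range, which includes silencing clients and unclipped channel inversion. The optimal dependence on $G\to\infty$ and on $\rR\to0$ is not determined here, and strongly correlated client data are not treated.

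\onecolumn
\allowdisplaybreaks
\section{Proofs}\label{sec:proof}

For a vector $b=(b_1,\dots,b_m)$ with blocks in $\R^n$ or $\C^n$, let $\|b\|_q=(\sum_i\|b_i\|^q)^{1/q}$ and $\|b\|_\infty=\max_i\|b_i\|$. For scalars $g=(g_1,\dots,g_m)$, let $g\circ b=(g_1b_1,\dots,g_mb_m)$. We write $J=K-I$. The diagonal blocks of $J$ are zero.

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $p=1-1/\ell\ge1/2$ and $\omega=\delta/(32\ell)=1/(4096\ell^2)$. The function $\|\cdot\|_p^p$ is subadditive. Since $m^{1-p}=e$,
\begin{equation}\label{eq:norms}
\|b\|_2^p\le\|b\|_p^p\le e\,(\sqrt m\,\|b\|_2)^p .
\end{equation}
We also have $\omega^p\le C\omega$. We may therefore fix $\varepsilon=c\,\omega\le1/32$ so small that $\varepsilon^p\le\omega/50$.

\emph{Step 1: Local training.}
The gradient of $F_i$ lies in the range of $U_i$. By Assumption~\ref{a:rsi}, a local step multiplies $\|r_i\|^2$ by at most $1-2\eta\mu+\eta^2L^2=1-\kappa^{-2}$. After $C\kappa^2\ln\ell$ or more steps,
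\[
U_i^\top u^i=-r_i+\bar r_i,\qquad \|\bar r_i\|\le\varepsilon\|r_i\|,
\]
where $r=r(x)$ is the residual at the start of the epoch. In Steps 2 and 3, expectations are conditional on $x$.

\emph{Step 2: The gains.}
The vector $v$ is a centered complex Gaussian vector with
\[
\E\|v\|^2=k/(\rR^2B)\in[\delta/2,\delta],\qquad \E\|v\|^4\le2\delta^2 .
\]
Let $i\in\mathcal H$. The variables $(\htl^j)^\dagger h^i$, $j\in\mathcal H$, are uncorrelated, and each has variance $B$. Their mean is $\rR B$ for $j=i$ and zero otherwise. Hence $\E(1-g_i)^2\le k/(\rR^2B)\le\delta$.

Let $i\notin\mathcal H$. Given $v$, the gain $g_i$ is $\mathcal N(0,\|v\|^2/2)$. It is therefore symmetric, with $\delta/4\le\E g_i^2\le\delta/2$ and $\E g_i^4\le2\delta^2$. For every real $y$,
\[
\tfrac12\big(|1-y|^p+|1+y|^p\big)\le1-\tfrac12p(1-p)y^2+2y^4 .
\]
For $|y|\le1$, this holds because all nonconstant even terms of the binomial series are negative. For $|y|>1$, the left side is at most $|y|^p\le y^4$. Thus $\E|1-g_i|^p\le1-\delta/(16\ell)+4\delta^2=1-\omega$. In both cases, we obtain
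\begin{equation}\label{eq:gains}
\E|1-g_i|^p\le1-\omega,\qquad \E g_i^2\le2,\qquad \E(1-g_i)^2\le2 .
\end{equation}

\emph{Step 3: Two recursions.}
Let $W$ be the noise in $Y$. The new residual is
\[
r^+=(1-g)\circ r+g\circ\bar r+w,\qquad w=J\big(g\circ(\bar r-r)\big)+U^\top\re(W\bar v)/\beta .
\]
Given the channels and their estimates, the noise term is centered. Its second moment is at most $mn\sigma_c^2\delta/(2\beta^2)$, and $\beta^{-2}\le4\|r\|_2^2/P$. With \eqref{eq:gains}, this gives $\E\|w\|_2^2\le9\gamma^2\|r\|_2^2$. By \eqref{eq:norms}, \eqref{eq:gains} and Jensen's inequality,
\begin{equation}\label{eq:recp}
\E\|r^+\|_p^p\le(1-\omega+2\varepsilon^p)\|r\|_p^p+e\,(3\gamma\sqrt m)^p\|r\|_2^p .
\end{equation}

By Step 1 and the choice of $\mathcal H$, each $i\notin\mathcal H$ satisfies $\|r_i\|\le2\min_{j\in\mathcal H}\|r_j\|\le2k^{-1/p}\|r\|_p$. Consequently,
\[
\sum_{i\notin\mathcal H}\|r_i\|^2\le\big(2k^{-1/p}\|r\|_p\big)^{2-p}\|r\|_p^p\le4\|r\|_p^2/k .
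\]
Minkowski's inequality now gives
\[
(\E\|r^+\|_2^2)^{1/2}\le(\sqrt\delta+2\varepsilon+3\gamma)\|r\|_2+3k^{-1/2}\|r\|_p .
\]
The first coefficient is at most $1/4$, and $p\ge1/2$. Therefore
\begin{equation}\label{eq:rec2}
\E\|r^+\|_2^p\le\tfrac12\|r\|_2^p+(3/\sqrt k)^p\|r\|_p^p .
\end{equation}
The last term is absent if $k=m$.

\emph{Step 4: Part (i).}
Let $\Phi(r)=\|r\|_p^p+\lambda\|r\|_2^p$ with $\lambda=4e(3\gamma\sqrt m)^p$. If $k<m$, the choice of $k$ ensures $9\gamma\sqrt{m/k}\le\varepsilon$. In either case, \eqref{eq:recp} and \eqref{eq:rec2} give
\[
\E\Phi(r^+)\le\big(1-\omega+(2+4e)\varepsilon^p\big)\|r\|_p^p+\tfrac34\lambda\|r\|_2^p\le(1-\omega/2)\Phi(r).
\]
Moreover, $\|r\|_2^p\le\Phi(r)\le5e\sqrt m\,\|r\|_2^p$. By Markov's inequality, after $j$ epochs,
\[
\Pr\{\err(x)>\epsilon\err(0)\}\le5e\sqrt m\,\epsilon^{-1}(1-\omega/2)^j .
\]
This is at most $\epsilon$ for $j=\lceil C\ell^2\ln(m/\epsilon)\rceil$. Each epoch has $\lceil B/N\rceil$ rounds, and $B\le C(1+\gamma^2m)\ell^5/\rR^2$. This proves (i).

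\emph{Step 5: Part (ii).}
Now every gain is $\mathcal N(0,\delta/2)$, so \eqref{eq:gains} and \eqref{eq:recp} still hold. The hypothesis gives $3\gamma\sqrt m\le\varepsilon$. Since $\|r\|_2\le\|r\|_p$, inequality \eqref{eq:recp} alone yields $\E\|r^+\|_p^p\le(1-\omega/2)\|r\|_p^p$. We conclude as in Step 4.

\emph{Step 6: Part (iii).}
Use only the first antenna, and let client $i$ send $\beta u^i\,\overline{\hh^i}/|\hh^i|$. The real part of its effective channel has mean $a=\rT\sqrt\pi/2$ and second moment at most one. The server adds $a\re(Y)/\beta$ to the model. Let $\Psi=r^\top K^{-1}r$ be the squared distance from $x$ to $\{x':r(x')=0\}$. It lies between $\|r\|_2^2/2$ and $2\|r\|_2^2$. Expanding the square gives
\[
\E\Psi^+\le\Psi-a^2\big[2(1-\varepsilon)-(1+\gamma)(1+\varepsilon)^2-2\gamma^2\big]\|r\|_2^2\le(1-a^2/4)\Psi .
\]
Markov's inequality proves (iii). \hfill$\square$

\subsection{Three Lemmas for Theorem~\ref{thm:lower}}

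From now on, $m$ is large, $\nu=\sqrt{n/d}$ and $\rho=\rT$. We use the following standard facts.
\begin{itemize}
\item[(F1)] The singular values of a $d'\times n'$ standard Gaussian matrix, $d'\ge n'$, lie within $\sqrt{n'}+y$ of $\sqrt{d'}$, except with probability $2e^{-y^2/2}$ \cite{ds}.
\item[(F2)] For a fixed unit vector $x$, a uniformly random subspace with basis $U_i$, and $0<y<1$, we have $\Pr\{\|U_i^\top x\|\le y\nu\}\le(ey^2)^{n/2}$ \cite[Lemma 2.2]{dg}.
\item[(F3)] A $\lambda$-Lipschitz function $\varphi$ of a standard real or complex Gaussian vector satisfies $\E e^{s(\varphi-\E\varphi)}\le e^{s^2\lambda^2/2}$.
\item[(F4)] Let $M$ be the final value of a Euclidean martingale that starts at zero and has conditionally Gaussian increments. Let $V$ be the sum of the conditional second moments of the increments. Then $\E\|M\|\le3\E\sqrt V$ \cite{lenglart}. If $V\le V_0$ surely, then $\Pr\{\|M\|>y\}\le2e^{-y^2/(2V_0)}$.
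\end{itemize}
The last bound follows by the method of \cite{pinelis}. The Hessian of $\cosh\|b\|$ is at most $\cosh\|b\|\cdot I$, so $\E\cosh\|b+\xi\|\le e^{\E\|\xi\|^2/2}\cosh\|b\|$ for every centered Gaussian vector $\xi$.

\begin{lemma}[Geometry]\label{lem:geo}
For isotropic data with $d\ge100\,mn\ell$, the following hold with probability $1-o(1)$, where $c_0>0$ is absolute:

(a) $\|J\|\le10\nu\sqrt m\le\ell^{-1/2}$;

(b) $\sum_j\|K_{ij}\|^2\le2$ for every $i$, where $K_{ij}=U_i^\top U_j$;

(c) $\|b\|_1+\|Kb\|_1\ge c_0^2\,m\nu\,\|b\|_2$ for every $b\in(\R^n)^m$.
\end{lemma}

\begin{proof}
Write $U_i=X_i(X_i^\top X_i)^{-1/2}$, where $X=[X_1,\dots,X_m]$ is standard Gaussian. Put $y=2\nu\sqrt m$. By (F1), with probability $1-o(1)$ the singular values of $X/\sqrt d$ lie in $[1-y,1+y]$. The same then holds for each $X_i/\sqrt d$. Hence $\|J\|\le(\frac{1+y}{1-y})^2-1\le5y$, which is (a).

For $i\ne j$, the matrix $U_i^\top X_j$ is $n\times n$ standard Gaussian. By (F1), all of these matrices have norm at most $2\sqrt n+3\sqrt\ell$ with probability $1-o(1)$. Thus $\|K_{ij}\|\le10\nu\sqrt\ell$, which gives (b).

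For (c), put $y_0=e^{-5}$ and $\varsigma=y_0/320$. Choose $c_0\le\varsigma/2$ with $c_0\ln(3/\varsigma)\le1/4$. For each nonempty $S\subset[m]$ with $|S|\le c_0m$, fix a $\varsigma$-net of the unit vectors supported on $S$, with at most $(3/\varsigma)^{c_0mn}\le e^{mn/4}$ points.

Let $b'$ be a net point. For $i\notin S$, we have $(Jb')_i=U_i^\top Ub'$, and the vector $Ub'$ is independent of these $U_i$. By (F2), the probability that $m/2$ or more indices $i\notin S$ satisfy $\|(Jb')_i\|\le y_0\nu\|Ub'\|$ is at most $2^me^{-9mn/4}$. The union bound over $S$ and $b'$ is $4^me^{-2mn}=o(1)$. By (a), $\|Ub'\|\ge1/2$. So every net point has at least $m/4$ blocks of $Jb'$ with norm at least $y_0\nu/2$, and $\|Jb'\|_1\ge y_0m\nu/8$.

Now let $\|b\|_2=1$ and $S=\{i:\|b_i\|\ge c_0\nu\}$. If $|S|>c_0m$, then $\|b\|_1\ge c_0^2m\nu$. Otherwise, the part of $b$ outside $S$ has norm at most $c_0\nu\sqrt m\le\varsigma/2$, so $b$ is within $2\varsigma$ of a net point $b'$. By (a), $\|J(b-b')\|_1\le20\varsigma m\nu=y_0m\nu/16$. Therefore
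\[
\|b\|_1+\|Kb\|_1\ge\|Jb\|_1\ge y_0m\nu/16\ge c_0^2m\nu . \qedhere
\]
\end{proof}

Fix $K$ as in Lemma~\ref{lem:geo}, a number $A\in[10,\sqrt m]$, and a unit vector $(\theta_0,\dots,\theta_T)$. Define the compact set of \emph{spread} signals
\[
\mathcal Z=\{z\in(\C^n)^m:\ \|z\|_2=1,\ \|z\|_1\ge A\}.
\]
A \emph{controlled sum} is a random vector
\[
b=\theta_0\xi_0+\sum_{t=1}^T\theta_t\re\big((\rho\hh_t+\sqrt{1-\rho^2}\,e_t)\circ z_t\big),\qquad z_t\in\mathcal Z,
\]
with $\xi_0\sim\mathcal N(0,K^{-1}/(mn))$. Its variables are revealed in the order $\xi_0,\hh_1,z_1,e_1,\hh_2,z_2,e_2,\dots$, possibly interleaved with other variables. Each $\hh_t$ and each $e_t$ is $\mathcal{CN}(0,I_m)$ and independent of everything revealed before it. The signals $z_t$ may depend arbitrarily on the past.

Because of this dependence, $b$ need not be a Lipschitz function of the Gaussian variables. It nevertheless satisfies a one-sided concentration bound.

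\begin{lemma}[Concentration]\label{lem:conc}
Let $\varphi$ be $\lambda$-Lipschitz with respect to $\|\cdot\|_1$. Suppose that $\E\varphi(b)\le-a<0$ for every controlled sum. Then every controlled sum satisfies
\[
\Pr\{\varphi(b)>-a/2\}\le\exp\big(-a^2/(16\lambda^2)\big).
\]
\end{lemma}

\begin{proof}
Set $V_{T+1}=\varphi$ and, going backward in $t$,
\[
Q_t(b,\hh)=\max_{z\in\mathcal Z}\E_e\,V_{t+1}\Big(b+\theta_t\re\big((\rho\hh+\sqrt{1-\rho^2}\,e)\circ z\big)\Big),\qquad V_t(b)=\E_{\hh}\,Q_t(b,\hh).
\]
Averages and maxima preserve Lipschitz constants, so each $V_t$ is $\lambda$-Lipschitz for $\|\cdot\|_1$. Measurable maximizers define a controlled sum with $\E\varphi(b)=\E V_1(\theta_0\xi_0)$. Hence $\E V_1(\theta_0\xi_0)\le-a$.

For $z\in\mathcal Z$, Cauchy--Schwarz gives $\|\re(h\circ z)\|_1\le\|h\|_2$. The integrand in $Q_t$ is therefore $\lambda|\theta_t|\sqrt{1-\rho^2}$-Lipschitz in $e$, and $Q_t$ is $\lambda|\theta_t|\rho$-Lipschitz in $\hh$.

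Take any controlled sum, with partial sums $b^{(t)}$. Apply (F3) to $e_t$, bound the conditional mean by $Q_t$, and then apply (F3) to $\hh_t$. For $s>0$, this gives
\[
\E e^{sV_{t+1}(b^{(t)})}\le e^{s^2\lambda^2\theta_t^2}\,\E e^{sV_t(b^{(t-1)})}.
\]
Finally, $\xi_0$ is the image of a standard Gaussian vector under $(mnK)^{-1/2}$. This map has norm at most $\sqrt2$ from $\|\cdot\|_2$ to $\|\cdot\|_1$. One more application of (F3) yields $\E e^{s\varphi(b)}\le e^{-sa+s^2\lambda^2}$. Markov's inequality with $s=a/(4\lambda^2)$ completes the proof.
\end{proof}

We need a lower bound on $\|Kb\|_1$, but this function has a large Lipschitz constant. We replace it with
\[
\|b\|_\diamond=\inf_{b=b'+b''}\big(\|b'\|_1+\|Kb''\|_1\big)\le\min\{\|b\|_1,\|Kb\|_1\},
\]
which is $1$-Lipschitz for $\|\cdot\|_1$.

\begin{lemma}[No Cancellation]\label{lem:mean}
Let $\rho^2\le1/2$ and $T\le m$. Write a controlled sum as $b=b^{\mathrm{mart}}+b^{\mathrm{drift}}$, where $b^{\mathrm{drift}}=\rho\sum_{t\ge1}\theta_t\re(\hh_t\circ z_t)$. Then $\E b^{\mathrm{mart}}=0$, and there is a number $\bar S\ge A$ such that
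\[
\E\|b^{\mathrm{mart}}\|_1\le5\bar S,\qquad
\E\|b^{\mathrm{mart}}\|_\diamond\ge\frac{\bar S}{96\,\ell},\qquad
\E\|b^{\mathrm{drift}}\|_1\le3\rho\sqrt{T\ell}\,\bar S .
\]
\end{lemma}

\begin{proof}
For $t\ge1$, put $\xi_t=\sqrt{1-\rho^2}\re(e_t\circ z_t)$. Then $b^{\mathrm{mart}}=\sum_{t\ge0}\theta_t\xi_t$ is a martingale with conditionally Gaussian increments, where we count $z_t$ as part of the past of $\xi_t$. Put $\sigma_{0,j}=m^{-1/2}$ and $\sigma_{t,j}=\|z_{t,j}\|$ for $t\ge1$. Define
\[
s_{t,j}^2=m^{-2}+\sum_{t'=0}^{t}\theta_{t'}^2\sigma_{t',j}^2,\qquad S=\sum_js_{T,j},\qquad \bar S=\E S .
\]
Minkowski's inequality gives $S\ge(\sum_t\theta_t^2(\sum_j\sigma_{t,j})^2)^{1/2}\ge A$, and Cauchy--Schwarz gives $S\le1+\sqrt m$.

Block $j$ of $\xi_t$ has conditional second moment at most $2\sigma_{t,j}^2$. Applying (F4) to each block proves the first bound.

For the third bound, let $h_{\max}=\max_{t,j}|\hh_{t,j}|$. Cauchy--Schwarz in $t$ gives $\|b^{\mathrm{drift}}\|_1\le\rho\sqrt T\,h_{\max}S$. The maximum is over at most $m^2$ variables, so $\E[h_{\max};\,h_{\max}>2\sqrt\ell]\le C\sqrt\ell\,m^{-2}$. Hence $\E[h_{\max}S]\le3\sqrt\ell\,\bar S$.

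For the second bound, define the test martingale $y=\sum_{t\ge0}\theta_t\,(s_{t,j}^{-1})_j\circ\xi_t$. For $t\ge1$, the blocks of $\xi_t$ are conditionally independent and centered, with second moments $(1-\rho^2)\sigma_{t,j}^2/2\ge\sigma_{t,j}^2/4$. Also $K_{jj}=I$. For $t=0$, the number $s_{0,j}$ does not depend on $j$, and $\E\langle K\xi_0,\xi_0\rangle=1=\sum_j\sigma_{0,j}^2$. Orthogonality of martingale increments therefore gives
\begin{equation}\label{eq:pair}
\E\langle Ky,b^{\mathrm{mart}}\rangle\ge\frac14\E\sum_{j,t}\frac{\theta_t^2\sigma_{t,j}^2}{s_{t,j}}\ge\frac14\E\sum_j\frac{s_{T,j}^2-m^{-2}}{s_{T,j}}\ge\frac{\bar S-1}4 .
\end{equation}

For each $j$, telescoping the inequality $1-1/q\le\ln q$ gives
\[
\sum_t\theta_t^2\sigma_{t,j}^2/s_{t,j}^2\le\ln(1+m^2)\le3\ell .
\]
So each block $y_j$ satisfies the hypothesis of (F4) with $V_0=6\ell$. The same is true of each block $(Ky)_i$. Indeed, the term $t=0$ contributes at most $1$, because $\E\|(K\xi_0)_i\|^2=1/m$. The other terms contribute at most $\frac32\ell\sum_j\|K_{ij}\|^2\le3\ell$, by independence of the blocks and Lemma~\ref{lem:geo}(b). Thus $R=\max\{\|y\|_\infty,\|Ky\|_\infty\}$ satisfies $\Pr\{R>q\}\le4me^{-q^2/(12\ell)}$, and in particular $\E[R^2;\,R>12\ell]\le m^{-2}$.

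For every splitting $b^{\mathrm{mart}}=b'+b''$,
\[
\langle Ky,b^{\mathrm{mart}}\rangle=\langle Ky,b'\rangle+\langle y,Kb''\rangle\le R\,(\|b'\|_1+\|Kb''\|_1).
\]
Hence $\langle Ky,b^{\mathrm{mart}}\rangle\le R\|b^{\mathrm{mart}}\|_\diamond$. Moreover, $\E\|b^{\mathrm{mart}}\|_\diamond^2\le m\,\E\|b^{\mathrm{mart}}\|_2^2\le2m$. Cauchy--Schwarz on the event $R>12\ell$ and \eqref{eq:pair} now give
\[
12\ell\,\E\|b^{\mathrm{mart}}\|_\diamond\ge(\bar S-1)/4-1\ge\bar S/8 . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Number the rounds $1,\dots,T$, and call the output $x_{T+1}$. For the losses in the theorem, $u_t^i=-U_ir_i(x_t)$. Put
\[
A=\frac{c_0^2\,m\nu}{1500\,G\ell}.
\]
Condition \eqref{eq:T} implies
\begin{equation}\label{eq:small}
NT\le c'A^2\ell^{-5},\qquad \rho^2T\le c'\ell^{-5},
\end{equation}
where $c'$ can be made as small as we wish by the choice of $c$. In particular, $10\le A\le\sqrt m$, $NT\le m$ and $\rho^2\le1/2$.

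\emph{Step 1: Reduction to linear combinations.}
The law of the instance is invariant under rotations. We may therefore write it as $(O\check U,O\check x_*)$, where $(\check U,\check x_*)$ has the same law and $O$ is an independent Haar orthogonal matrix. The interaction uses $O$ in only two ways. It applies $O^\top$ to each broadcast, and it applies $O$ to the real and imaginary parts of the received columns, computed in the frame of $\check U$.

We reveal $O$ only as needed. Suppose that it is known on a subspace $\mathcal S$ of that frame. Given the history and $(\check U,\check x_*)$, the matrix $O$ is uniform among the orthogonal maps that agree with what is known. If $x_t$ has a component orthogonal to $O\mathcal S$, then $O^\top$ maps this component to a uniformly random direction in $\mathcal S^\perp$. We generate that direction by projecting a fresh vector $\zeta_t\sim\mathcal N(0,I_d)$ onto $\mathcal S^\perp$. The result lies in the span of $\zeta_t$ and $\mathcal S$. Images of new received vectors under $O$ are generated with further independent randomness.

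We now work in the frame of $\check U$ and drop the accents. Each $x_t$ is a linear combination of $\zeta_1,\dots,\zeta_t$ and of the real and imaginary parts of the columns of $Y_1,\dots,Y_{t-1}$. The vectors $\zeta_0:=x_*$ and $\zeta_1,\dots,\zeta_{T+1}$ are independent standard Gaussian vectors, independent of $U$ and of all channels and estimates. Condition on a value of $U$ that satisfies Lemma~\ref{lem:geo}.

\emph{Step 2: Coordinates.}
Let $a(x)=K^{-1}U^\top x$. Then $r(x)=Ka(x-x_*)$ and $a(\zeta_j)\sim\mathcal N(0,K^{-1})$. Let $z_t$ be the vector $(U_i^\top z_t^i)_i$, scaled to have $\|z_t\|_2=1$. From the first round in which this vector is zero or lies outside $\mathcal Z$, replace it and all later ones by a fixed element of $\mathcal Z$. Step 4 shows that, with high probability, no replacement occurs.

For coefficients $\chi=(\chi_0,\chi_1,\dots,\chi_T)\in\R^{T+2}\times(\C^N)^T$, define
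\[
b(\chi)=\sum_{j=0}^{T+1}\chi_{0,j}\frac{a(\zeta_j)}{\sqrt{mn}}+\sum_{t=1}^T\re\big((\chi_t^\dagger h_t^i)_i\circ z_t\big).
\]
Suppose that no replacement occurs before round $t$. By Step 1, $a(x_t)=b(\chi)$ for some $\chi$ with $\chi_{0,0}=0$, and $a(x_t-x_*)=b(\chi')$ for some $\chi'\ne0$.

We can write $h_t^i=\rho\hh_t^i+\sqrt{1-\rho^2}\,e_t^i$, where the $e_t^i$ are independent of the past and of all current transmitter-side estimates. For each \emph{fixed} unit vector $\chi$, it follows that $b(\chi)$ is a controlled sum with $\theta_t=\|\chi_t\|$. If $\chi_{0,0}=0$, this remains true conditionally on $x_*$.

\emph{Step 3: Bounds that hold for all coefficients.}
Let $a_*=a(x_*)$, and define
\[
\varphi_1(b)=\|b\|_1-700\,\ell\,\|b\|_\diamond,\qquad
\varphi_2(b)=\frac{\langle a_*,b\rangle}{\|a_*\|_\infty}-\frac{\|b\|_1}{\ell}.
\]
We use $\varphi_2$ conditionally on $x_*$, so that $a_*$ is a constant, and only for $\chi_{0,0}=0$. The Lipschitz constants for $\|\cdot\|_1$ are at most $701\ell$ and $2$. By Lemma~\ref{lem:mean} and \eqref{eq:small}, every controlled sum satisfies
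\begin{align*}
\E\varphi_1(b)&\le\Big(5-\frac{700}{96}+2103\,\ell\rho\sqrt{T\ell}\Big)\bar S\le-A,\\
\E\varphi_2(b)&\le\Big(-\frac1{96\,\ell^2}+6\rho\sqrt{T\ell}\Big)\bar S\le-\frac{A}{200\,\ell^2}.
\end{align*}
By Lemma~\ref{lem:conc}, for a fixed unit $\chi$, each of the inequalities
\[
\varphi_1(b(\chi))\le-A/2,\qquad \varphi_2(b(\chi))\le-A/(400\ell^2)
\]
fails with probability at most $\exp(-c_1A^2/\ell^4)$, where $c_1>0$ is absolute.

The coefficient space has real dimension at most $5NT$. Its unit sphere, and the unit sphere of the subspace $\chi_{0,0}=0$, have $m^{-2}$-nets with at most $e^{15NT\ell}$ points. By \eqref{eq:small}, the two inequalities hold on the respective nets with probability $1-o(1)$.

The linear map $\chi\mapsto b(\chi)$ has squared Hilbert--Schmidt norm at most
\[
\sum_j\frac{\|a(\zeta_j)\|_2^2}{mn}+\sum_t\max_i\|h_t^i\|^2 .
\]
This has mean at most $Cm\ell$, so it is at most $m^2$ with probability $1-o(1)$. Moving to a nearest net point then changes $b(\chi)$ by at most $m^{-1/2}$ in $\|\cdot\|_1$. The resulting changes in $\varphi_1$ and $\varphi_2$ are smaller than the margins above. By homogeneity, with probability $1-o(1)$,
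\begin{align}
\|b(\chi)\|_1&<700\,\ell\,\|Kb(\chi)\|_1&&\text{for all }\chi\ne0,\label{eq:u1}\\
\langle a_*,b(\chi)\rangle&\le\|a_*\|_\infty\|b(\chi)\|_1/\ell&&\text{for all }\chi\text{ with }\chi_{0,0}=0.\label{eq:u2}
\end{align}

\emph{Step 4: All signals are spread.}
Assume \eqref{eq:u1}, and suppose that no replacement occurs before round $t$. Put $b=a(x_t-x_*)$ and $r=Kb$. By Step 2, \eqref{eq:u1} applies to $b$, and in particular $r\ne0$. Lemma~\ref{lem:geo}(c) gives
\[
(1+700\ell)\|r\|_1\ge c_0^2m\nu\|b\|_2\ge\tfrac12c_0^2m\nu\|r\|_2 .
\]
Hence $\|r\|_1\ge GA\|r\|_2$.

Let $y_i=\|r_i\|=\|u_t^i\|$, and discard the indices with $y_i=0$. Let $y_i'$ be proportional to $f_t(y_i)$, with $\sum_iy_i'=\sum_iy_i$. As $y_i$ increases, $y_i'-y_i$ changes sign at most once, from positive to negative, while $y_i'+y_i$ increases. So there is a number $q$ with $(y_i'-y_i)(y_i'+y_i-q)\le0$ for all $i$. Summing over $i$ gives $\|y'\|_2\le\|y\|_2$.

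Thus $f_t$ does not decrease the ratio of the $\ell_1$ norm to the $\ell_2$ norm. By \eqref{eq:range}, power control decreases it by a factor of at most $G$. Therefore $z_t\in\mathcal Z$. By induction, no replacement ever occurs.

\emph{Step 5: No progress.}
The vector $a_*$ is $\mathcal N(0,K^{-1})$. With probability $1-o(1)$, it satisfies $\|a_*\|_\infty\le C\sqrt{n\ell}$ and $\|a_*\|_2\ge\sqrt{mn}/2$. By Steps 2 and 4, \eqref{eq:u2} applies to $b=a(x_{T+1})$. Since $\|b\|_1\le\sqrt m\|b\|_2$, we obtain
\[
\langle a_*,b\rangle\le C\ell^{-1/2}\|a_*\|_2\|b\|_2,\qquad\text{and hence}\qquad\|b-a_*\|_2^2\ge(1-C^2/\ell)\|a_*\|_2^2 .
\]
Finally, $\err(x_{T+1})=\|K(b-a_*)\|_2$, $\err(0)=\|Ka_*\|_2$ and $\|K-I\|\le\ell^{-1/2}$. It follows that $\err(x_{T+1})\ge(1-C\ell^{-1/2})\err(0)$. \hfill$\square$

\end{document}
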